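# Continuous lifting of trajectories, approximating multicones, and a maximum principle of both types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex, integrably sub-Lipschitz differential inclusions without state constraints. We prove that the Euler–Lagrange and Weierstrass conditions remain necessary when the target is described by a Boltyanskii cone or, more generally, by an AGDQ multicone. For such targets the dynamics may also contain a merely continuous term that is of higher order at the reference trajectory. Without that term, the same statement holds for the Clarke and Mordukhovich cones. The main tool is a lifting theorem: near a trajectory that has no multiplier, small errors in the dynamics and in convex endpoint conditions can be removed by a continuous correction of proportional size. For integrably bounded inclusions we also prove that the endpoint map is a Hurewicz fibration away from the endpoints of abnormal relaxed extremals. Under convex endpoint constraints with bounded initial set, the sublevel sets of a linear cost change homotopy type only at the costs of relaxed extremals.

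*Key words:* maximum principle, Euler–Lagrange inclusion, transversality, set separation, continuous selection, endpoint map

## 1 Introduction

Sussmann [20] sorts the proofs of the finite-dimensional Pontryagin Maximum Principle into two classes. A "Type T" proof builds a family of variations and applies a topological theorem such as Brouwer's. It tolerates dynamics that are not Lipschitz, and it describes the target by a Boltyanskii cone or one of its generalizations (cf. [16,18,21]). A "Type L" proof passes to the limit in approximate adjoint arcs, and describes the target by the Clarke or Mordukhovich cone. On the side of the dynamics, its main achievement is the Euler–Lagrange inclusion, together with the Weierstrass condition, for nonconvex differential inclusions (cf. Mordukhovich [14], Ioffe [10], Ioffe–Rockafellar [11], Vinter–Zheng [22], Clarke [7]).

Bressan [3] showed that two sets can be separated even though a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. This led Sussmann to expect, in [20], that hypotheses of the two types cannot in general be mixed, and that no one theorem covers both. In [19] he confirmed this for Type T dynamics with a Type L target. Motta, Palladino and Rampazzo [15] recently avoided the conflict by identifying targets, such as prox-regular sets, whose Clarke cone is also of Type T.

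The opposite mixture, Type L dynamics with a Type T target, has to our knowledge remained open. Neither method reaches it. A Type T target can have the whole space as its limiting normal cone (Example 3.4), and then penalization gives no transversality condition. Topological proofs for inclusions (cf. [12,18]) work with a reference vector field and give a different adjoint condition, whereas a Lipschitz inclusion need not have even a continuous selection (Example 4.4).

We prove that this mixture is true. Theorem 5.1 is a single maximum principle whose conclusions are the Euler–Lagrange inclusion and the Weierstrass condition, and whose target may be of either type. If the target is of Type T, the dynamics may be of both types at once: a nonconvex inclusion plus a continuous term of higher order. The only combination that the theorem excludes is false (Proposition 5.5). Thus the Euler–Lagrange inclusion, although it was obtained by limiting arguments, is compatible with both theories of tangency.

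The reason is a stronger fact, Theorem 4.3. In the absence of multipliers, Type L arguments solve perturbed boundary value problems one at a time. We show that these problems can be solved *continuously in all the data*, with a linear error bound. For the Cauchy problem, results of this kind go back to Cellina [6] and Bressan–Cellina–Fryszkowski [4]. Here both endpoints are constrained, and the obstruction is an Euler–Lagrange multiplier. The analogous statement for a single time step is false (Example 4.4).

The method also applies to extremals that are not minimizers. In Section 6 we prove a fibration theorem and a deformation theorem for nonsmooth, nonconvex systems with bounded velocities. Fibration properties of endpoint maps were known for smooth affine systems (cf. Boarotto–Lerario [2]) and for a special class of inclusions (cf. Caponio–Masiello–Suhr [5]). Those results have different hypotheses and are not contained in ours.

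Several devices in the proof are borrowed. Mollification in the state variable is Warga's [23]. Regularization in the velocity, as a way to obtain the partially convexified adjoint inclusion, comes from [11,22]. Continuously varying switching sets go back to Antosiewicz–Cellina [1], and continuous descent in metric spaces is modelled on Corvellec–Degiovanni–Marzocchi [8]. The Type L half of Theorem 5.1 is essentially known, and is included because the same proof gives it. We do not treat state constraints, high-order variations, or the weaker pseudo-Lipschitz hypotheses of [7].

## 2 Preliminaries and background

**Notations.** Euclidean spaces carry their usual norms, covectors are rows, and linear maps carry the operator norm. We write $\bar{\mathbb B}(\delta)$ for the closed ball of radius $\delta$ about $0$, and $\Lambda^\theta$ for the closed $\theta$-neighborhood of a compact set $\Lambda$ of linear maps. The polar of a cone $C$ is $C^\perp=\{\nu:\nu c\le0\text{ for all }c\in C\}$. We let $\mathcal W=W^{1,1}([0,1],\mathbb R^n)$, with norm $\|x\|=|x(0)|+\int|\dot x|$, and write $e(x)=(x(0),x(1))$. Integrals without limits are over $[0,1]$.

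**Normal cones.** Let $K$ be closed and $c\in K$. A covector $\nu$ is a *Fréchet normal* to $K$ at $c$ if $\nu(c'-c)\le o(|c'-c|)$ for $c'\in K$. The *Mordukhovich cone* $N_K(c)$ consists of the limits of Fréchet normals at points tending to $c$. The map $N_K$ has closed graph, respects Cartesian products, and is the usual normal cone when $K$ is convex. We will use the following case of the sum rule (cf. [17]):

(SR) *If $f$ is of class $C^1$ and $c$ is a local minimizer on $K$ of $f+\varepsilon|\cdot-c|$, then $\operatorname{dist}(-\nabla f(c),N_K(c))\le\varepsilon$.*

**Warga derivate containers.** A nonempty compact set $\Lambda$ of linear maps is a *Warga derivate container* of a Lipschitz map $f$ at a point if, for each $\theta>0$, the map $f$ is, on some neighborhood of that point, a uniform limit of $C^1$ maps with differentials in $\Lambda^\theta$. The Clarke generalized Jacobian is an example.

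**Differential inclusions.** Let $F(t,x)\subseteq\mathbb R^n$ be given for $(t,x)\in[0,1]\times\mathbb R^n$, and put $\rho(t,x,v)=\operatorname{dist}(v,F(t,x))$. We assume throughout that

(A1) *the sets $F(t,x)$ are nonempty and closed, $\rho$ is measurable in $t$, and $\rho(\cdot,0,0)$ is integrable;*

(A2) *there are an integrable $k\ge0$ and a constant $\beta\ge0$ such that, for all $t,x,\tilde x,v$,*
$$|\rho(t,x,v)-\rho(t,\tilde x,v)|\le(k(t)+\beta|v|)\,|x-\tilde x|.$$

This is the distance-function form of the integrable sub-Lipschitz condition of Loewen and Rockafellar [13]. For results that are local at an arc $x_*$, it suffices to have (A1) and (A2) in a closed tube about $x_*$, since $F(t,\cdot)$ can be composed with the projection onto the section of the tube.

A *trajectory* of $F$ is an $x\in\mathcal W$ with $\dot x(t)\in F(t,x(t))$ a.e. The trajectories form a metric subspace $\mathcal T$ of $\mathcal W$. Let $N(t,x,v)$ be the Mordukhovich cone to the graph of $F(t,\cdot)$ at $(x,v)$. Then
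$$(q,p)\in N(t,x,v)\quad\Longrightarrow\quad|q|\le(k(t)+\beta|v|)\,|p|.\tag{1}$$
For a Fréchet normal, this follows by moving $x$ in the direction $q$ and using (A2). The general case follows by taking limits.

**Adjoint arcs.** An *adjoint arc* of $x\in\mathcal T$ is an absolutely continuous $p$ that satisfies, for a.e. $t$, the *Euler–Lagrange inclusion* and the *Weierstrass condition*
$$\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N(t,x(t),\dot x(t))\},\tag{2}$$
$$p(t)\dot x(t)=\max\{p(t)v:v\in F(t,x(t))\}.\tag{3}$$
We call $p$ a *relaxed adjoint arc* of $x\in\mathcal W$ if, a.e.,
$$(\dot p,\dot x)\in\operatorname{co}\{(q,w):\ w\text{ maximizes }v\mapsto pv\text{ on }F(t,x),\ \ (q,p)\in N(t,x,w)\}.\tag{4}$$
If the maximizer is unique for a.e. $t$, then (4) says that $x\in\mathcal T$ and that (2) and (3) hold.

## 3 Approximating multicones of both types

A *multicone* is a nonempty set of convex cones. Let $y_*\in S\subseteq\mathbb R^d$.

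**Type L multicones.** The following definition records what we need from [20, Definition 3.8]. Every WDC approximating multicone in the sense of that paper satisfies it.

**Definition 3.1** *A multicone $\mathcal C$ is a **Type L approximating multicone** of $S$ at $y_*$ if $\mathcal C=\{MD:M\in\Lambda_S,\ D\in\mathcal D\}$, where $\Lambda_S$ is a nonempty compact set of linear maps $\mathbb R^m\to\mathbb R^d$, $\mathcal D$ is a multicone in $\mathbb R^m$, and there is a closed set $K_S\ni0$ in $\mathbb R^m$ with the following properties.*

*(a) Every member of $N_{K_S}(0)$ belongs to $D^\perp$ for some $D\in\mathcal D$.*

*(b) For each $\theta>0$ there are a neighborhood $U$ of $0$ and a map $G:U\to\mathbb R^d$ such that $G(0)=y_*$, $G(K_S\cap U)\subseteq S$, and $G$ is a uniform limit of $C^1$ maps with differentials in $\Lambda_S^\theta$.* □

For closed $S$, the Clarke tangent cone gives such a multicone. So does the set of all cones $\{v:\nu v\le0\}$ with $\nu\in N_S(y_*)$ (cf. [20, Example 3.10]).

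**Type T multicones.** A set-valued map $A$ on a compact set is *Cellina continuously approximable* (CCA) if its graph is compact and there are continuous single-valued maps $A_j$ such that
$$\sup_c\ \operatorname{dist}\big((c,A_j(c)),\operatorname{Graph}A\big)\to0 .$$

**Definition 3.2** *A multicone $\mathcal C$ is a **Type T approximating multicone** of $S$ at $y_*$ if $\mathcal C=\{MK_S:M\in\Lambda_S\}$, where $K_S\subseteq\mathbb R^m$ is a closed convex cone, $\Lambda_S$ is a nonempty compact set of linear maps $\mathbb R^m\to\mathbb R^d$, and the following holds. For each $\theta>0$ there are arbitrarily small $\delta>0$ for which some CCA map $A$ from $K_S\cap\bar{\mathbb B}(\delta)$ to $\Lambda_S^\theta\times\bar{\mathbb B}(\theta\delta)$ satisfies*
$$y_*+Mc+h\in S\quad\text{whenever }(M,h)\in A(c).\qquad\square$$

This covers the multicones that arise from closed convex cones by means of the approximate generalized differential quotients (AGDQs) of [21] or the quasi differential quotients of [16].

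**Example 3.3** Let $C$ be a closed *Boltyanskii cone* of $S$ at $y_*$. This means that $C$ is convex and that some continuous map $G$ from a neighborhood of $0$ in $C$ to $S$ satisfies $G(c)=y_*+c+o(|c|)$. Then $\{C\}$ is of Type T, with $A(c)=\{(I,G(c)-y_*-c)\}$. □

**Example 3.4** The graph of $s\mapsto s^2\sin(s^{-2})$, extended by $0$ at $s=0$, has the Boltyanskii cone $\mathbb R\times\{0\}$ at the origin. Every slope occurs arbitrarily near the origin, so the Mordukhovich normal cone there is the whole plane. □

## 4 The lifting theorem

In this section we assume (A1), (A2) and

(A3) *$K\subseteq\mathbb R^m$ is nonempty and closed, and $\Lambda$ is a nonempty compact set of linear maps $L=(L_0,L_1,L_2):\mathbb R^n\times\mathbb R^n\times\mathbb R^m\to\mathbb R^l$.*

Let $Y=\mathcal W\times K$, with the complete metric $d((x,c),(\tilde x,\tilde c))=\|x-\tilde x\|+|c-\tilde c|$. Put $E(x,c)=(x(0),x(1),c)$.

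**Definition 4.1** *A **multiplier** of $(x,c)\in\mathcal T\times K$ is a triple $(\mu,L,p)$ such that $\mu\ne0$, $L\in\Lambda$, $p$ is an adjoint arc of $x$, and*
$$p(0)=\mu L_0,\qquad-p(1)=\mu L_1,\qquad-\mu L_2\in N_K(c).\tag{5}$$
*A **relaxed multiplier** of $(x,c)\in Y$ is defined in the same way, with a relaxed adjoint arc.* □

**Definition 4.2** *An **$\varepsilon$-system** consists of a metric space $Z$, an open set $O\subseteq\mathbb R^{2n+m}$, and*

*(a) a continuous map $z\mapsto\zeta_z$ from $Z$ to $C^0([0,1],\mathbb R^n)$ with $\|\zeta_z\|_\infty\le\varepsilon$;*

*(b) a map $\Psi:Z\times O\to\mathbb R^l$ which is a uniform limit of continuous maps $\tilde\Psi$ whose differentials $D\tilde\Psi$ in the second variable exist, are continuous on $Z\times O$, and lie in $\Lambda^\varepsilon$.*

*Its **residual** at $y=(x,c)\in E^{-1}(O)$ is*
$$r_z(y)=\int\rho(t,x+\zeta_z,\dot x)\,dt+|\Psi(z,E(y))|.\qquad\square$$

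Thus $r_z(y)=0$ means that $\dot x\in F(t,x+\zeta_z)$ a.e. and $\Psi(z,x(0),x(1),c)=0$.

**Theorem 4.3** *Assume that $y_*\in\mathcal T\times K$ has no multiplier. Then there is an $\varepsilon\in\,]0,1/16]$ with the following property. Let an $\varepsilon$-system, a number $a\in\,]0,\varepsilon^2/8]$ and a continuous map $\gamma_0:Z\to Y$ be given, such that*

*(i) $K$ is convex, or $Z$ is a single point;*

*(ii) for every $z$, the closed ball of radius $4a/\varepsilon$ about $\gamma_0(z)$ lies in $E^{-1}(O)$, and $r_z(\gamma_0(z))\le a$;*

*(iii) $d(\gamma_0(z),y_*)\le\varepsilon/2$ for every $z$.*

*Then there is a continuous map $\gamma:Z\to Y$ such that, for every $z$,*
$$r_z(\gamma(z))=0,\qquad d(\gamma(z),\gamma_0(z))\le\frac{16}{\varepsilon}\,r_z(\gamma_0(z)).\tag{6}$$

**Example 4.4** Let $G(u)=\{w\in\mathbb C:4w^2=|u|u\}$ for $u\in\mathbb C$. This map is Lipschitz with constant $1/2$, so normals $(q,p)$ to its graph satisfy $|q|\le|p|/2$. The one-step problem
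$$u+w=z,\qquad w\in G(u)$$
therefore has no multiplier, even if $q$ is convexified.

Nevertheless it has no continuous solution $(u(z),w(z))$ near $z=0$. Along a small circle about $0$, the function $u$ would have winding number $1$, because $|w|=|u|/2$. But $|u|u=4w^2$ has even winding number. For the same reason $G$ has no continuous selection near $0$.

Hence (i) cannot be dropped: take $K$ to be the graph of $G$. Theorem 4.3 says that this obstruction cannot arise from the nonconvexity of $F$. □

**Approximate extremals.** We first isolate the limiting part of the proof.

**Definition 4.5** *A point $(x,c)\in Y$ is an **$\varepsilon$-extremal** if there are a continuous $\hat x$ with $\|\hat x-x\|_\infty\le\varepsilon$, an absolutely continuous $p$, a covector $\mu$, an $L\in\Lambda^\varepsilon$, and a function $\omega\ge0$ with $\int\omega\le5\varepsilon$, such that:*

(E1) *$|\mu|\le1$, $\|p\|_\infty\le2$, $\max(|\mu|,\|p\|_\infty)\ge1/2$, and $|\dot p|\le k+\beta|\dot x|$ a.e.;*

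(E2) *$|p(0)-\mu L_0|\le2\varepsilon$, $-p(1)=\mu L_1$, and $\operatorname{dist}(-\mu L_2,N_K(c))\le2\varepsilon$;*

(E3) *for a.e. $t$, $\rho(t,\hat x,\dot x)\le\omega$, and $p(v-\dot x)\le\omega\,(1+|v-\dot x|)$ for all $v\in F(t,\hat x)$;*

(E4) *for a.e. $t$, $\dot p(t)$ lies in the closed convex hull of the set of those $q$ such that $(q,\pi)\in N(t,\tilde x,w)$ for some $\tilde x,w,\pi$ within distance $\omega(t)$ of $\hat x(t),\dot x(t),p(t)$, respectively.* □

**Lemma 4.6** *Let $(x_j,c_j)$ be $\varepsilon_j$-extremals, where $\varepsilon_j\to0$, $c_j\to c$, and $x_j\to x$ uniformly.*

*(a) If $x_j\to x$ in $\mathcal W$, then $x\in\mathcal T$ and $(x,c)$ has a multiplier.*

*(b) If there is an integrable $\bar k$ such that $F(t,\tilde x)\subseteq\bar{\mathbb B}(\bar k(t))$ for all $t,\tilde x$, then $x\in\mathcal W$ and $(x,c)$ has a relaxed multiplier.*

**Proof.** Index by $j$ the objects of Definition 4.5. After passing to a subsequence, $\omega_j\to0$ a.e., and in case (a) also $\dot x_j\to\dot x$ a.e. In case (b) we have $|\dot x_j|\le\bar k+\omega_j$. In both cases $\{\dot x_j(t)\}$ is bounded for a.e. $t$, and the $\dot x_j$ are uniformly integrable. By (E1), so are the $\dot p_j$.

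We may therefore assume that $p_j\to p$ uniformly, $(\dot p_j,\dot x_j)\to(\dot p,\dot x)$ weakly in $L^1$, $\mu_j\to\mu$, and $L_j\to L\in\Lambda$. Then (E2) gives (5).

Let $Q_j(t)$ be the set of pairs $(q,w)$ that occur in (E4). By (1), for a.e. $t$ these sets are bounded uniformly in $j$. The point $(\dot p_j(t),\dot x_j(t))$ is within $\omega_j(t)$ of the closed convex hull of $Q_j(t)$. By the theorems of Mazur and Carathéodory, $(\dot p(t),\dot x(t))\in\operatorname{co}Q(t)$ a.e., where $Q(t)$ is the set of cluster points of sequences chosen from the $Q_j(t)$.

Let $(q,w)\in Q(t)$. Then $w$ is a cluster point of $\dot x_j(t)$, $w\in F(t,x(t))$, and $(q,p(t))\in N(t,x(t),w)$. By (A2), every $v\in F(t,x(t))$ is a limit of points $v_j\in F(t,\hat x_j(t))$, so (E3) gives $p(t)(v-w)\le0$. This proves (4). In case (a) we must have $w=\dot x(t)$, so $x\in\mathcal T$ and (2), (3) hold.

Finally, (1) bounds $|\dot p|$ by an integrable multiple of $|p|$. If $\mu=0$, then $p(1)=0$, so $p\equiv0$. This contradicts (E1). □

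**Continuous descent.** The next proposition is the core of the paper.

**Proposition 4.7** *Let $0<\varepsilon\le1/16$ and $0<a\le\varepsilon^2/8$. Let an $\varepsilon$-system and a continuous map $\gamma_0:Z\to Y$ with bounded image satisfy (i) and (ii) of Theorem 4.3. Assume that no $\varepsilon$-extremal lies within distance $4a/\varepsilon$ of a point of $\gamma_0(Z)$. Then there is a continuous $\gamma$ that satisfies (6).*

**Proof.** Steps 1 to 5 use the hypotheses only on the balls of radius $2a/\varepsilon$ about the points $\gamma_0(z)$. They establish the following.

(#) *There is a continuous $\gamma_1:Z\to Y$ such that $d(\gamma_1(z),\gamma_0(z))\le2a/\varepsilon$ and $r_z(\gamma_1(z))\le a/2$ for all $z$, and $\gamma_1(z)=\gamma_0(z)$ whenever $r_z(\gamma_0(z))\le a/4$.*

*Step 1: smoothing.* Choose $R$ such that $\int(k+\beta+\beta|\dot x|)\le R$ on all these balls. Put $\sigma=a/100$, and choose $\delta>0$ so that
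$$\delta\le\varepsilon,\qquad\beta\delta\le\varepsilon,\qquad4\delta R\le\varepsilon^2\sigma.$$
Write $|u|_\sigma=(\sigma^2+|u|^2)^{1/2}$. This function is smooth and $1$-Lipschitz, and its Hessian has norm at most $1/\sigma$. Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^n$. Define
$$\ell(t,x,v)=\min_{w\in F(t,x)}|v-w|_\sigma,\qquad
\mathcal L_z(t,x,v)=\int_{\mathbb R^n}\ell(t,x+\zeta_z(t)+\delta\xi,v)\,\chi(\xi)\,d\xi.$$
Since $\ell=(\sigma^2+\rho^2)^{1/2}$, both functions are $1$-Lipschitz in $v$ and $(k+\beta|v|)$-Lipschitz in $x$. The gradient $\nabla_x\mathcal L_z$ satisfies the same two Lipschitz bounds, multiplied by a constant that depends on $\delta$. These bounds justify the assertions below about continuity of integrals.

Choose $\tilde\Psi$ as in Definition 4.2 with $|\tilde\Psi-\Psi|\le\sigma$, and put
$$J_z(y)=\int\mathcal L_z(t,x,\dot x)\,dt+|\tilde\Psi(z,E(y))|_\sigma .$$
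Then $J$ is continuous in $(z,y)$, and on the balls under consideration
$$|J_z(y)-r_z(y)|\le3\sigma+\delta R\le a/16.\tag{7}$$

*Step 2: variations.* With $z$ and $y=(x,c)$ we associate $\mu=\tilde\Psi^\dagger/|\tilde\Psi|_\sigma$ and $L=D\tilde\Psi$, evaluated at $(z,E(y))$, where $\dagger$ denotes the transpose. We also associate the arc $p$ given by
$$\dot p=\nabla_x\mathcal L_z(t,x,\dot x),\qquad p(1)=-\mu L_1.$$
A *variation* is a triple $\tau=(\xi,v,c')\in\mathbb R^n\times L^1\times K$. When $K$ is not convex, we use only variations with $c'=c$. Define
$$|\tau|_y=|\xi|+\int|v-\dot x|+|c'-c|,$$
$$D_z(y,\tau)=(\mu L_0-p(0))\xi+\int\big[\mathcal L_z(t,x,v)-\mathcal L_z(t,x,\dot x)-p(v-\dot x)\big]dt+\mu L_2(c'-c).$$
Both are continuous in $(z,y)$.

Take finitely many variations $\tau_i=(\xi_i,v_i,c_i)$, listed in a fixed order, and weights $\alpha_i\ge0$ with sum $1$. Take also $s\in[0,1]$ and a real frequency $\Omega>0$. Let $A_i$ be the set of $t\in[0,1]$ such that the fractional part of $\Omega t$ belongs to $[s\sum_{j<i}\alpha_j,\ s\sum_{j\le i}\alpha_j[$. Define $T=(x^T,c^s)\in Y$ by
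$$x^T(0)=x(0)+s\sum_i\alpha_i\xi_i,\qquad
\dot x^T=\dot x+\sum_i\mathbf 1_{A_i}(v_i-\dot x),\qquad
c^s=c+s\sum_i\alpha_i(c_i-c).$$
Let $\eta$ be the arc with $\eta(0)=\sum\alpha_i\xi_i$ and $\dot\eta=\sum\alpha_i(v_i-\dot x)$. Whenever $E(x+s\eta,c^s)\in O$, put
$$J^s=\int\Big[(1-s)\mathcal L_z(t,x+s\eta,\dot x)+s\sum_i\alpha_i\mathcal L_z(t,x+s\eta,v_i)\Big]dt+|\tilde\Psi(z,E(x+s\eta,c^s))|_\sigma.$$
We need two facts.

(V1) *$J^s$ and $\partial_sJ^s$ are continuous in $(z,y,\alpha,s)$. At $s=0$ they equal $J_z(y)$ and $\sum\alpha_iD_z(y,\tau_i)$.*

(V2) *$T$ is continuous in $(y,\alpha,s,\Omega)$. If $(z,y,\alpha,s)$ converges and simultaneously $\Omega\to\infty$, then $J_z(T)\to J^s$ and $\limsup d(T,y)\le s\sum\alpha_i|\tau_i|_y$, the right-hand sides being evaluated at the limit.*

For (V1), differentiate under the integral sign and integrate $\int\dot p\,\eta$ by parts.

The first assertion of (V2) holds because $\mathbf 1_{A_i}$ depends continuously in measure on $(\alpha,s,\Omega)$. For the second, observe that $\mathbf 1_{A_i}\to s\alpha_i$ weak-$*$ in $L^\infty$, while $\dot x$ converges strongly in $L^1$. Hence $x^T\to x+s\eta$ uniformly, and $\int_{A_i}|v_i-\dot x|\to s\alpha_i\int|v_i-\dot x|$. Moreover
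$$\mathcal L_z(t,x^T,\dot x^T)=\Big(1-\sum_i\mathbf 1_{A_i}\Big)\mathcal L_z(t,x^T,\dot x)+\sum_i\mathbf 1_{A_i}\mathcal L_z(t,x^T,v_i),$$
and the factors $\mathcal L_z(\cdots)$ on the right converge strongly in $L^1$. This proves (V2).

*Step 3: critical points.* Call $y$ *critical* for $z$ if

- $D_z(y,\tau)\ge-2\varepsilon|\tau|_y$ for all variations with $c'=c$, and
- $\operatorname{dist}(-\mu L_2,N_K(c))\le2\varepsilon$.

Let $U$ be the open subset of $Z\times Y$ on which
$$d(y,\gamma_0(z))<2a/\varepsilon,\qquad3a/8<J_z(y)<3a/2.$$
We claim that *if $(z,y)\in U$, then $y$ is not critical for $z$.* Suppose that it is. We will show that $y$ is an $\varepsilon$-extremal, contrary to our hypothesis.

Varying $\xi$ alone gives (E2). Next let $v$ equal a rational vector on an arbitrary measurable set, and $\dot x$ elsewhere. Using continuity in $v$, we find that, for a.e. $t$ and all $v\in\mathbb R^n$,
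$$p(v-\dot x)\le\mathcal L_z(t,x,v)-\mathcal L_z(t,x,\dot x)+2\varepsilon|v-\dot x|.\tag{8}$$
In particular $|p|\le1+2\varepsilon$. The bounds on $\mu$ and $\dot p$ in (E1) are clear. Put
$$\hat x=x+\zeta_z,\qquad\kappa=k+\beta+\beta|\dot x|,\qquad\hat\rho=\rho(t,\hat x,\dot x),\qquad\omega=3\varepsilon+\frac{4\delta\kappa}{\varepsilon\sigma}+\hat\rho.$$
By (7) we have $5a/16<r_z(y)<2a$. Hence $\int\omega\le4\varepsilon+2a\le5\varepsilon$.

If $v\in F(t,\hat x)$, then $\mathcal L_z(t,x,v)\le\sigma+\delta(k+\beta|v|)\le\sigma+\delta\kappa+\varepsilon|v-\dot x|$. Since $\mathcal L_z\ge0$, inequality (8) gives (E3).

To prove (E4), fix $t$ and write $u=\dot x(t)$. Let $|\tilde x-\hat x(t)|\le\delta$, let $w$ be a point of $F(t,\tilde x)$ nearest to $u$, and let $\pi$ be the gradient of $|\cdot|_\sigma$ at $u-w$. Then $|w-u|\le\hat\rho+\delta\kappa\le\omega$. For every vector $b$ with $|b|\le1$,
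$$\ell(t,\tilde x,u+b)\le|u+b-w|_\sigma\le\ell(t,\tilde x,u)+\pi b+\frac{|b|^2}{2\sigma}.$$
Also $|\mathcal L_z(t,x,v)-\ell(t,\tilde x,v)|\le2\delta\kappa$ when $|v-u|\le1$. Combining these estimates with (8), we get
$$(p-\pi)b\le2\varepsilon|b|+\frac{|b|^2}{2\sigma}+4\delta\kappa.$$
Taking the supremum over $|b|=\varepsilon\sigma$ yields
$$|p(t)-\pi|\le\omega(t).\tag{9}$$

Suppose in addition that $\ell(t,\cdot,u)$ is differentiable at $\tilde x$, with gradient $q$. For $w'\in F(t,x')$ we have $|u-w'|_\sigma\ge\ell(t,x',u)$, with equality at $(x',w')=(\tilde x,w)$. Expanding both sides at that point gives
$$q(x'-\tilde x)+\pi(w'-w)\le o(|x'-\tilde x|+|w'-w|).$$
Thus $(q,\pi)\in N(t,\tilde x,w)$. By Rademacher's theorem, $\dot p(t)$ is an average of such gradients $q$. Together with (9), this proves (E4).

It remains to prove the lower bound in (E1). Since $r_z(y)>5a/16$, either $|\Psi|\ge a/16$ or $\int\hat\rho>a/4$. In the first case $|\tilde\Psi|\ge\sigma$, so $|\mu|\ge1/2$. In the second case, suppose that $\|p\|_\infty\le1/2$. Apply (8) to a point $v\in F(t,\hat x)$ nearest to $\dot x$. We have $\mathcal L_z(t,x,\dot x)\ge\hat\rho-\delta\kappa$ and $\mathcal L_z(t,x,v)\le\sigma+\delta\kappa+\varepsilon\hat\rho$. Hence
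$$\big(\tfrac12-3\varepsilon\big)\hat\rho\le\sigma+2\delta\kappa .$$
Integration gives $\int\hat\rho\le4(\sigma+2\delta R)\le12\sigma<a/4$, a contradiction. The claim is proved.

*Step 4: proof of (#) when $K$ is convex.* By Step 3, each $(z,y)\in U$ admits a variation $\tau$ with $D_z(y,\tau)<-2\varepsilon|\tau|_y$. Indeed, if the second requirement for criticality fails, then (SR) gives a $c'\in K$ with $\mu L_2(c'-c)<-2\varepsilon|c'-c|$, and we take $\tau=(0,\dot x,c')$.

The strict inequality persists near $(z,y)$. So there are a locally finite partition of unity $\{\alpha_i\}$ on $U$ and variations $\tau_i$ such that it holds for $\tau_i$ wherever $\alpha_i>0$. Order the indices totally, and put $\lambda=\sum\alpha_i|\tau_i|_y$. Then $\sum\alpha_iD_z(y,\tau_i)<-2\varepsilon\lambda$ on $U$. Also $\lambda>0$, since $|\tau|_y=0$ implies $D_z(y,\tau)=0$.

By (V1), each point of $U$ has a neighborhood on which, for all $s\in\,]0,s_0]$ and some $s_0\in\,]0,1]$,
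$$d(y,\gamma_0(z))+2s\lambda<2a/\varepsilon,\qquad3a/8<J^s<J_z(y)-2\varepsilon s\lambda.\tag{10}$$
Averaging the numbers $s_0$ with a subordinate partition of unity, we obtain a continuous function $s(z,y)>0$ that satisfies (10).

With this choice of $s$, (V2) gives each point a neighborhood on which, for all $\Omega\ge\Omega_0$ and some $\Omega_0$,
$$d(T,y)<2s\lambda,\qquad3a/8<J_z(T)<J_z(y)-2\varepsilon s\lambda .$$
Averaging the numbers $\Omega_0$ in the same way gives a continuous admissible choice $\Omega(z,y)$. We have thus constructed a continuous map $T:U\to Y$ such that
$$(z,T(z,y))\in U,\qquad J_z(T(z,y))<J_z(y)-\varepsilon\,d(T(z,y),y).\tag{11}$$

If $J_z(\gamma_0(z))\le3a/8$, let $\gamma_1(z)=\gamma_0(z)$. By (7), this includes every $z$ with $r_z(\gamma_0(z))\le a/4$.

Otherwise $(z,\gamma_0(z))\in U$, and we define $y_0(z)=\gamma_0(z)$ and $y_{j+1}(z)=T(z,y_j(z))$. By (11), this sequence converges to a point $\gamma_1(z)$, and
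$$d(\gamma_1(z),y_j(z))\le\varepsilon^{-1}\big(J_z(y_j(z))-3a/8\big).\tag{12}$$
In particular $d(\gamma_1(z),\gamma_0(z))<a/\varepsilon$. If $J_z(\gamma_1(z))>3a/8$, then $(z,\gamma_1(z))\in U$ and $\gamma_1(z)$ is fixed by $T(z,\cdot)$, contradicting (11). So $J_z(y_j(z))\downarrow3a/8$.

Let $J_{z_0}(\gamma_0(z_0))>3a/8$. For large $j$ the right-hand side of (12) is as small as we wish at $z_0$, and hence near $z_0$. Since $y_j$ is continuous, $\gamma_1$ is continuous at $z_0$. At the remaining points, continuity follows from (12) with $j=0$. Finally $J_z(\gamma_1(z))\le3a/8$ for all $z$, so (7) gives (#).

*Step 5: proof of (#) when $Z$ is a point.* We may assume that $r_z(\gamma_0(z))>a/4$. Apply Ekeland's principle to $J_z$ on the closed ball of radius $2a/\varepsilon$ about $\gamma_0(z)$. It gives a point $y$ that minimizes $J_z+\varepsilon\,d(\cdot,y)$ on the ball and satisfies
$$J_z(y)+\varepsilon\,d(y,\gamma_0(z))\le J_z(\gamma_0(z))\le17a/16.$$
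So $y$ is interior to the ball. For a single variation $\tau$ with $c'=c$, (V2) gives $J^s\ge J_z(y)-\varepsilon s|\tau|_y$ for small $s$. Then (V1) gives $D_z(y,\tau)\ge-\varepsilon|\tau|_y$. Varying $c$ alone and using (SR), we conclude that $y$ is critical. By Step 3, $J_z(y)\le3a/8$, and we take $\gamma_1(z)=y$.

*Step 6: iteration.* Apply (#) successively with $a_j=2^{-j}a$ in place of $a$, to obtain $\gamma_{j+1}$ from $\gamma_j$. All the balls involved stay within distance $\sum2a_j/\varepsilon=4a/\varepsilon$ of $\gamma_0(z)$. The maps $\gamma_j$ converge uniformly to a continuous $\gamma$ with zero residual.

Let $r=r_z(\gamma_0(z))$. If $r=0$, the point $\gamma_0(z)$ never moves. Otherwise it does not move before the first index $j$ with $r>a_j/4$. Its total displacement is then at most $4a_j/\varepsilon<16r/\varepsilon$. This proves (6). □

**Proof of Theorem 4.3.** By Lemma 4.6(a), there is an $\varepsilon\in\,]0,1/16]$ such that no $\varepsilon$-extremal lies within distance $\varepsilon$ of $y_*$. Since $4a/\varepsilon\le\varepsilon/2$, Proposition 4.7 applies. □

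## 5 The maximum principle

We consider the system
$$\dot x(t)=v(t)+g(t,x(t),v(t)),\qquad v(t)\in F(t,x(t))\quad\text{a.e.},\tag{13}$$
with $x\in\mathcal W$ and $v\in L^1$. The hypotheses are as follows.

(H1) *$F$ satisfies (A1) and (A2), $x_*\in\mathcal T$, and $e_*=e(x_*)$.*

(H2) *$g$ is measurable in $t$ and continuous in $(x,v)$. There is an integrable $k_g$ such that $|g(t,x,v)|\le k_g(t)$ whenever $v\in F(t,x)$ and $(t,x)$ lies in a fixed tube about $x_*$.*

(H3) *For each $\theta>0$ there is a $\Delta_0>0$ such that $\int|g(t,x,v)|\,dt\le\theta\Delta$ whenever $x$ is continuous, $v\in L^1$, $v(t)\in F(t,x(t))$ a.e., and the number $\Delta=\|x-x_*\|_\infty+\int|v-\dot x_*|$ is at most $\Delta_0$.*

(H4) *$(\varphi,\Phi)$ is a Lipschitz map from a neighborhood of $e_*$ to $\mathbb R\times\mathbb R^d$, with Warga derivate container $\tilde\Lambda$ at $e_*$.*

(H5) *$y_*=\Phi(e_*)\in S\subseteq\mathbb R^d$, and one of the following holds:*

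- (T) *$\mathcal C$ is a Type T approximating multicone of $S$ at $y_*$;*
- (L) *$\mathcal C$ is a Type L approximating multicone of $S$ at $y_*$, and $g=0$.*

By (H3), $g(t,x_*,\dot x_*)=0$ a.e., so $x_*$ solves (13).

### 5.1 The maximum principle for optimal control

**Theorem 5.1** *Assume (H1) to (H5). Assume that $\varphi(e(x))\ge\varphi(e_*)$ for every solution $x$ of (13) that is sufficiently close to $x_*$ in $\mathcal W$ and satisfies $\Phi(e(x))\in S$. Then there exist a number $\pi_0\ge0$, a covector $\nu$, a pair $(\vartheta,\lambda)\in\tilde\Lambda$, a cone $C\in\mathcal C$ and an absolutely continuous $p$ with the following properties.*

I. ***Euler–Lagrange inclusion:*** *(2) holds along $x_*$.*

II. ***Weierstrass condition:*** *(3) holds along $x_*$.*

III. ***Transversality:*** *$(p(0),-p(1))=\pi_0\vartheta+\nu\lambda$ and $\nu\in C^\perp$.*

IV. ***Nontriviality:*** *$(\pi_0,\nu)\ne(0,0)$.*

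**Proof.** Let $K_S$ and $\Lambda_S$ be as in Definition 3.1 or 3.2. Let $K=K_S\times[0,\infty[$, with points $(c,s)$. Let $\Lambda$ be the set of linear maps
$$(e,c,s)\mapsto(\vartheta e+s,\ \lambda e-Mc),\qquad(\vartheta,\lambda)\in\tilde\Lambda,\quad M\in\Lambda_S.$$
A multiplier of $(x_*,0,0)$, with $\mu=(\pi_0,\nu)$, satisfies
$$(p(0),-p(1))=\pi_0\vartheta+\nu\lambda,\qquad\nu M\in N_{K_S}(0),\qquad\pi_0\ge0.$$
For either type of multicone, the second relation implies that $\nu\in C^\perp$ for some $C\in\mathcal C$. So it suffices to prove that a multiplier exists. Suppose that none does, and let $\varepsilon$ be given by Theorem 4.3.

*Case (L).* Take $G$ as in Definition 3.1, with $\theta=\varepsilon/2$. For $b>0$, put
$$\Psi(e,c,s)=\big(\varphi(e)-\varphi(e_*)+s+b,\ \ \Phi(e)-G(c)\big).$$
With $Z$ a point and $\zeta=0$, this is an $\varepsilon$-system on a neighborhood of $(e_*,0,0)$ that does not depend on $b$. Its residual at $(x_*,0,0)$ is $b$. For small $b$, Theorem 4.3 gives a trajectory $x$ with $\|x-x_*\|\le16b/\varepsilon$, $\Phi(e(x))\in S$, and $\varphi(e(x))\le\varphi(e_*)-b$. This contradicts optimality.

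*Case (T).* Put
$$C_0=4+\max_{L\in\tilde\Lambda}\|L\|+\int(k+\beta|\dot x_*|),\qquad\theta=\frac{\varepsilon}{16C_0}.$$
Take $\delta$ and $A$ as in Definition 3.2. The number $\delta$ may be chosen as small as we need. Let $\mathcal K$ be the set of continuous $\zeta:[0,1]\to\mathbb R^n$ such that
$$\zeta(0)=0,\qquad\|\zeta\|_\infty\le\theta\delta,\qquad|\zeta(t')-\zeta(t)|\le\int_t^{t'}k_g\quad\text{for }t\le t'.$$
It is compact and convex in the uniform norm. Let
$$Z=\Lambda_S^{2\theta}\times\bar{\mathbb B}(2\theta\delta)\times\mathcal K.$$
For $z=(M,h,\zeta)$, put $\zeta_z=\zeta$ and
$$\Psi(z,e,c,s)=\big(\varphi(e+e(\zeta))-\varphi(e_*)+s+\theta\delta,\ \ \Phi(e+e(\zeta))-y_*-Mc-h\big).$$

On a ball about $e_*$, the map $(\varphi,\Phi)$ is a uniform limit of $C^1$ maps with differentials in $\tilde\Lambda^\theta$. Since $3\theta\le\varepsilon$, for small $\delta$ we have an $\varepsilon$-system on a neighborhood of $(e_*,0,0)$ that does not depend on $\delta$. Its residual at $\gamma_0\equiv(x_*,0,0)$ is at most $C_0\theta\delta$. For small $\delta$, Theorem 4.3 therefore gives a continuous map $z\mapsto(x_z,c_z,s_z)$ with zero residual and
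$$\|x_z-x_*\|+|c_z|\le\delta.\tag{14}$$
Define
$$I_z(t)=\int_0^tg\big(t',x_z(t')+\zeta(t'),\dot x_z(t')\big)\,dt'.$$
The pair $(x_z+\zeta,\dot x_z)$ is as in (H3), with $\Delta\le3\delta$. Hence $\int|\dot I_z|\le\theta\delta$ if $\delta$ is small. By (H2), $I_z\in\mathcal K$, and by dominated convergence $z\mapsto I_z$ is continuous.

Let $A_j$ be continuous approximations of $A$. For large $j$ they take values in $\Lambda_S^{2\theta}\times\bar{\mathbb B}(2\theta\delta)$. By (14), the formula
$$(c,\zeta)\mapsto(c_z,I_z),\qquad\text{where }z=(A_j(c),\zeta),$$
defines a continuous self-map of the compact convex set $(K_S\cap\bar{\mathbb B}(\delta))\times\mathcal K$. By Schauder's theorem it has a fixed point. Letting $j\to\infty$ along a subsequence, we find $z=(M,h,\zeta)\in Z$ such that $(M,h)\in A(c_z)$ and $\zeta=I_z$.

Let $x=x_z+\zeta$. Then $x$ solves (13) with $v=\dot x_z$, and $\|x-x_*\|\le2\delta$. Moreover
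$$\Phi(e(x))=y_*+Mc_z+h\in S,\qquad\varphi(e(x))\le\varphi(e_*)-\theta\delta.$$
Since $\delta$ can be arbitrarily small, this contradicts optimality. □

**Remark 5.2** The term $g$ accommodates two characteristic Type T hypotheses.

(a) Suppose that $g=g(t,x)$ is measurable in $t$ and continuous in $x$, that $|g|\le k_g(t)|x-x_*(t)|$, and that $g=o(|x-x_*(t)|)$ for a.e. $t$. Then (H3) holds by dominated convergence. With $F$ affine in $x$, this covers vector fields that are differentiable only along $x_*$.

(b) Consider $\dot x\in\{f_0(t,x),\dots,f_N(t,x)\}$, where the reference field $f_0$ is integrably Lipschitz. Let $f_1,\dots,f_N$ be bounded, measurable in $t$, and continuous in $x$ with a modulus independent of $t$. Add $N$ unconstrained state variables, let $\mathbf e_i$ be the basis vectors of $\mathbb R^N$, and set
$$F=\{(f_0(t,x),0)\}\cup\{(f_i(t,x_*(t)),\mathbf e_i):1\le i\le N\},$$
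$$g=\Big(\sum_iv^{n+i}\big[f_i(t,x)-f_i(t,x_*(t))\big],\ 0\Big).$$
Then (H2) and (H3) hold. Conditions I and II give $\dot p\in-p\,\partial f_0$, where $\partial$ is the Clarke generalized Jacobian, and $pf_i\le pf_0$ along $x_*$. This is the Łojasiewicz form of the principle (cf. [18]) for these fields. □

### 5.2 The maximum principle for set separation

**Corollary 5.3** *Assume (H1), (H2), (H3) and (H5), where $\Phi$ is Lipschitz near $e_*$ and has the Warga derivate container $\Lambda_\Phi$ there. Assume that, for solutions $x$ of (13) near $x_*$ in $\mathcal W$, $\Phi(e(x))\in S$ only if $\Phi(e(x))=y_*$. Then for every covector $\mu$ there exist $\pi_0\ge0$, $\nu$, $\lambda\in\Lambda_\Phi$, $C\in\mathcal C$ and an adjoint arc $p$ of $x_*$ such that*
$$(-p(0),p(1))=\nu\lambda,\qquad\pi_0\mu-\nu\in C^\perp,\qquad(\pi_0,\nu)\ne(0,0).$$

**Proof.** Apply Theorem 5.1 with $\varphi=-\mu\Phi$ and $\tilde\Lambda=\{(-\mu\lambda,\lambda):\lambda\in\Lambda_\Phi\}$. If it produces $(\pi_0,\nu')$, take $\nu=\pi_0\mu-\nu'$. □

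These transversality conditions have the form of those in [20, Theorem 5.1].

### 5.3 Continuous local controllability

**Corollary 5.4** *Assume (H1), and let $A\subseteq\mathbb R^{2n}$ be a closed convex set containing $e_*$. Assume that $x_*$ has no nonzero adjoint arc with $(p(0),-p(1))\in N_A(e_*)$. Then there are a constant $\kappa$, a neighborhood $V$ of $(x_*,0)$ in $\mathcal W\times\mathbb R^{2n}$, and a continuous map $P:V\to\mathcal T$ such that $e(P(x,b))\in A+b$ and*
$$\|P(x,b)-x\|\le\kappa\Big(\int\rho(t,x,\dot x)\,dt+\operatorname{dist}(e(x),A+b)\Big).$$

**Proof.** Use Theorem 4.3 with $K=A$, $Z=V$, $\zeta=0$ and $\Psi=e-c-b$, letting $\Lambda$ consist of the linear part of $\Psi$. Take $\gamma_0(x,b)=(x,c)$, where $c$ is the point of $A$ nearest to $e(x)-b$. Conditions (ii) and (iii) hold if $V$ is small. □

For $A=\{e_*\}$, the map $b\mapsto P(x_*,b)$ gives a continuous local right inverse of the endpoint map. For general $A$, the map $P(\cdot,0)$ shows that a neighborhood of $x_*$ in $\mathcal T\cap e^{-1}(A)$ is a retract of an open subset of $\mathcal W$. It is therefore an absolute neighborhood retract.

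### 5.4 The remaining combination

The next fact is in substance the result of [19]. We derive it from Bressan's theorem in our setting, to show that the restriction in (H5) is needed.

**Proposition 5.5** *Theorem 5.1 is false if the condition $g=0$ is deleted from (L).*

**Proof.** By [3], there are closed sets $S_1,S_2\subseteq\mathbb R^4$ with $S_1\cap S_2=\{0\}$, and a Boltyanskii cone $C_1$ of $S_1$ at $0$, such that
$$C_1-C_2=\mathbb R^4,\qquad C_1\cap C_2\ne\{0\},$$
where $C_2$ is the Clarke tangent cone of $S_2$ at $0$. After passing to a finitely generated subcone, we may assume that $C_1$ is closed. Let $G:C_1\cap\bar{\mathbb B}(\delta)\to S_1$ be as in Example 3.3, and let $\Pi$ be the nearest-point projection onto its domain. Choose a covector $\mu$ that is positive at some point of $C_1\cap C_2$.

Use the state $(u,w)\in\mathbb R^4\times\mathbb R^4$, with
$$F=\{(0,u)\},\qquad g=(0,\ G(\Pi u)-\Pi u).$$
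Then (H2) and (H3) hold at $x_*=0$. Minimize $-\mu w(1)$ subject to $u(0)\in C_1$, $w(0)=0$ and $w(1)\in S_2$. For every feasible solution near $0$ we have $w(1)=G(u)\in S_1\cap S_2$. Hence $x_*$ is a local minimizer.

Take $\Phi$ to be the identity, and let $\mathcal C$ consist of the Clarke cone $C_1\times\{0\}\times\mathbb R^4\times C_2$. Conditions I and III say that $p_w$ is constant, $p_u=(1-t)p_w$, and
$$p_w\in C_1^\perp,\qquad\pi_0\mu-p_w\in C_2^\perp.$$
Evaluating on $C_1\cap C_2$ gives $\pi_0=0$. Then $C_1-C_2=\mathbb R^4$ gives $p_w=0$. So $p=0$ and $\nu=0$, contrary to IV. □

## 6 The topology of the space of trajectories

In this section we assume (A1), (A2) and

(A4) *there is an integrable $\bar k$ such that $F(t,x)\subseteq\bar{\mathbb B}(\bar k(t))$ for all $t,x$.*

The sets $F(t,x)$ need not be convex. The space $\mathcal T$ still consists of ordinary trajectories, with the topology of $\mathcal W$.

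**The endpoint map.** Call $x\in\mathcal W$ an *abnormal relaxed extremal* if it has a nonzero relaxed adjoint arc. Let $\mathcal V\subseteq\mathbb R^{2n}$ be the complement of the set of endpoint pairs of these arcs.

**Theorem 6.1** *Under (A1), (A2) and (A4), the map $e:\mathcal T\cap e^{-1}(\mathcal V)\to\mathcal V$ is a Hurewicz fibration. In particular, over a path component of $\mathcal V$, the spaces of trajectories with prescribed endpoints all have the same homotopy type.*

**Proof.** Take $m=0$ and $\Lambda=\{I\}$, and fix $b_0\in\mathcal V$. We claim that there is an $\varepsilon\in\,]0,1/16]$ such that no $\varepsilon$-extremal has $|e(x)-b_0|\le\varepsilon$. Otherwise (A4), (E3) and the Ascoli–Arzelà theorem give a uniformly convergent sequence to which Lemma 4.6(b) applies. Its limit is an abnormal relaxed extremal with endpoints $b_0$, which is impossible.

Let $a=\varepsilon^2/10$, and let $B$ be the open ball of radius $a/2$ about $b_0$. Take
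$$Z=B\times(\mathcal T\cap e^{-1}(B)),\qquad\zeta=0,\qquad\Psi((b,x),e)=e-b,\qquad\gamma_0(b,x)=x.$$
Arcs within $4a/\varepsilon$ of $\gamma_0(Z)$ have endpoints within $a/2+8a/\varepsilon\le\varepsilon$ of $b_0$. So Proposition 4.7 gives a continuous $\gamma:Z\to\mathcal T$ such that
$$e(\gamma(b,x))=b,\qquad\gamma(e(x),x)=x.$$
If $H:X\times[0,1]\to B$ is any homotopy and $f$ is a lift of $H(\cdot,0)$, then $(\xi,\tau)\mapsto\gamma(H(\xi,\tau),f(\xi))$ is a lift of $H$ that starts at $f$. Thus $e$ is a fibration over $B$, and hence over $B\cap\mathcal V$. A map that is a fibration over each member of an open cover of a paracompact base is a fibration (Hurewicz [9]). □

**Sublevel sets of the cost.** Let $A\subseteq\mathbb R^n\times\mathbb R^n$ be nonempty, closed and convex, with bounded projection on the first factor. Let $\varphi$ be a linear functional on $\mathbb R^{2n}$. An integral cost can be included by adding a state variable, provided the enlarged inclusion satisfies our hypotheses. Put
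$$\mathcal T_A=\mathcal T\cap e^{-1}(A),\qquad\mathcal T_A^b=\{x\in\mathcal T_A:\varphi(e(x))\le b\}.$$
A *relaxed extremal* of this problem is an $x\in\mathcal W$ with $e(x)\in A$ that has a relaxed adjoint arc $p$ such that, for some $\pi_0\ge0$,
$$(p(0),-p(1))\in\pi_0\varphi+N_A(e(x)),\qquad(\pi_0,p)\ne(0,0).$$

**Theorem 6.2** *Assume (A1), (A2) and (A4), and let $A,\varphi$ be as above. Let $b_0\le b_1$, and assume that no relaxed extremal has cost in $[b_0,b_1]$. Then there is an $\eta>0$ such that $\mathcal T_A^b$ is a strong deformation retract of $\mathcal T_A^{b'}$ whenever $b_0-\eta\le b\le b'\le b_1+\eta$.*

**Proof.** Take $K=A\times[0,\infty[$, and let $\Lambda$ consist of the map $(e,c,s)\mapsto(\varphi(e)+s,\ e-c)$. A relaxed multiplier of $(x,e(x),0)$ makes $x$ a relaxed extremal. As in the previous proof, Lemma 4.6(b) therefore gives an $\varepsilon\in\,]0,1/16]$ such that no $\varepsilon$-extremal $(x,c,s)$ satisfies
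$$|e(x)-c|\le\varepsilon,\qquad s\le\varepsilon,\qquad b_0-\varepsilon\le\varphi(e(x))\le b_1+\varepsilon.\tag{15}$$
Let $\eta=\varepsilon/2$. Let $Z$ be the set of pairs $(x,\tau)\in\mathcal T_A^{b'}\times[0,1]$ with $\varphi(e(x))\ge b$. Put $\zeta=0$, $\gamma_0(x,\tau)=(x,e(x),0)$, and
$$u(x,\tau)=\varphi(e(x))-\tau\min\{a,\ \varphi(e(x))-b\},$$
$$\Psi((x,\tau),e,c,s)=(\varphi(e)+s-u(x,\tau),\ \ e-c).$$
The residual of $\gamma_0$ is at most $a$. If $a$ is small, all points within $4a/\varepsilon$ of $\gamma_0(Z)$ satisfy (15).

Proposition 4.7 now gives trajectories $H(x,\tau)\in\mathcal T_A$ of cost at most $u(x,\tau)$, depending continuously on $(x,\tau)$. By (6), $H(x,\tau)=x$ when $\tau=0$ or $\varphi(e(x))=b$. Extend $H$ by letting $H(x,\tau)=x$ on $\mathcal T_A^b$. This is a deformation of $\mathcal T_A^{b'}$ that fixes $\mathcal T_A^b$. Its final map lowers the cost of each trajectory by at least $a$, or else sends it into $\mathcal T_A^b$. Finitely many repetitions give the required retraction. □

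**Corollary 6.3** *Assume (A1), (A2) and (A4), and let $A,\varphi$ be as above. Let $x_0,x_1$ lie in one path component of $\mathcal T_A$. Let $b$ be the infimum, over the paths in $\mathcal T_A$ that join them, of the maximal cost along the path. If $b$ exceeds the costs of $x_0$ and $x_1$, then $b$ is the cost of a relaxed extremal.*

**Proof.** Otherwise, for small $\eta>0$, Theorem 6.2 retracts $\mathcal T_A^{b+\eta}$ onto $\mathcal T_A^{b-\eta}$, which contains $x_0$ and $x_1$. A path joining them in the first set is carried to a path joining them in the second. This contradicts the definition of $b$. □
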